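# Greedy active learning finds stationary action profiles at the optimal rate, without exploration or stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An external observer wants an equilibrium of a population of agents whose reaction mappings are private and can only be sampled, possibly with noise. We study the purely greedy strategy that fits surrogates by regularized least squares and always queries an equilibrium of the current fit. Earlier guarantees for such schemes assume that the estimates converge or that their update contracts. With Gaussian-kernel surrogates and noisy answers, we prove that the queries converge almost surely to one equilibrium for *every* continuous mapping whose equilibria are interior and nondegenerate. No uniqueness, monotonicity, stability, step size or exploration is needed. The parameters converge and the last query is asymptotically efficient. The cumulative squared residual is asymptotic to $\operatorname{tr}(\Sigma)\log k$, where $\Sigma$ is the noise covariance, and we prove a matching lower bound. With exact answers, a reweighted fit reaches any prescribed linear rate. For strongly monotone linear-quadratic games with private constraints, affine surrogates already give convergence under exact answers and a logarithmic cumulative residual under noise.

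## I. Introduction

An operator who wants to predict the outcome of a competition can seldom inspect the competitors' objectives. It may, however, propose a scenario and record how each agent reacts. Fabiani and Bemporad [1] built an active learning method on this possibility: fit surrogates of the action-reaction mappings, query their approximate fixed point, and repeat.

Their analysis assumes that the parameter estimates converge, and they report knowing no way to ensure this in advance. They also leave open the use of nonlinear surrogates and the benefit of exploration. This paper answers the question underlying all three points: can an observer that only ever exploits its current model be guaranteed to find an equilibrium, and what does it lose by never exploring?

### A. Motivating examples: a stalled observer and a repelling equilibrium

Take two scalar agents on $[0,1]^2$, each answering the opponent's action $s$ with $\min\{1,\frac14+2s\}$. Samples at $(0,0)$ and $(\frac14,\frac14)$ give the affine fit $\frac14+2s$. The rule of [1] then minimizes
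$$(x_1-\tfrac14-2x_2)^2+(x_2-\tfrac14-2x_1)^2$$
over the square. This function is strictly convex with gradient $(\frac12,\frac12)$ at the origin, so the origin is its only minimizer. The new sample agrees with the fit, and the origin is queried forever. Yet the only equilibrium is $(1,1)$. Hence [1, Th. IV.5] needs the additional hypothesis that the minimum is zero. We avoid this trap by querying a *projected* fixed point of the surrogate.

A second obstacle is instability. Three agents on $[-1,1]^3$ with cyclic reactions $f_i=-\tanh(3x_{i+1})$ have the origin as their only equilibrium. There $Df-I$ has two eigenvalues with real part $\frac12$, so damped reaction dynamics are repelled for every step size. Our results cover this case.

### B. Related work

The noisy extension of [1] in [2] replaces least squares by a proximal update that is assumed to be contractive. Stochastic approximation [3] attains the optimal covariance after averaging [4], under Lyapunov and Hurwitz conditions.

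The closest asymptotic results are those of Lai and Robbins [5], [6]. For a scalar equation with one root and a known sign pattern, they obtained the optimal variance and logarithmic cost. They also discovered that noise alone spreads the queries enough to identify the slope, an idea we use. Wei [7] treated a single root in several dimensions by adding finite-difference probes. Greedy least squares goes back to Anderson and Taylor [8]. Its truncated version can converge to a wrong point even in a scalar linear model [9].

Foster and Hart [10], following Kakade and Foster [11], combined online regression with a fixed-point step and showed that *most* forecasts are approximate fixed points of any continuous reaction function. Lemma III.1 and Theorem IV.2(i) below are variants of their argument. Such average guarantees do not yield convergence of the queries or of the parameters, nor the optimal rate.

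### C. Summary of contributions and paper organization

- i) We identify one approximation index that governs greedy learning, and bound it for kernel and affine surrogates (§II).
- ii) With exact answers, an index below one implies convergence of the parameters and of the residuals. Reweighting gives a linear rate (Theorem IV.1).
- iii) With noise, we prove global last-iterate convergence and exact asymptotic efficiency, with any finite number of equilibria and no stability assumption. This is our main result (Theorem IV.3).
- iv) We show that no exploration strategy improves the leading constant (Proposition IV.4).

Preliminary lemmas are in §III, limitations in §V, and all proofs in the Appendix.

*Notation.* $[v]_j$ is the $j$-th scalar coordinate of $v$, and $\Pi_\Omega$ is the Euclidean projection onto $\Omega$. In a Hilbert space, $vv^*$ is the operator $u\mapsto\langle v,u\rangle v$ and $\|v\|_R^2=\langle v,Rv\rangle$. For a finite-rank operator $A\succeq0$, we set $\operatorname{ld}(A)=\log\det(I+A)$.

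## II. Learning problem

### A. Mathematical formulation

Each of $N\ge2$ agents controls $x_i\in\mathbb R^{n_i}$ and reacts to the other actions through a private mapping $f_i(x_{-i})$. Stack these into $f:\mathbb R^n\to\mathbb R^n$ and let $r(x)=f(x)-x$ be the residual. Queries belong to a known set $\Omega$. The *stationary action profiles* form the set $\mathcal Z=\{x\in\Omega:r(x)=0\}$.

**Standing Assumption II.1** (Mappings and constraints). The set $\Omega$ is nonempty, compact and convex. The mapping $f$ is continuous, and $x+r(x)/N\in\Omega$ for all $x\in\Omega$. □

By convexity, the last condition holds if $f(\Omega)\subseteq\Omega$. It also holds if every unilateral reaction is feasible, as in [1]. Brouwer's theorem gives $\mathcal Z\ne\emptyset$.

**Standing Assumption II.2** (Answers). The query $x^k$ returns $y^k=f(x^k)+w^k$. Answers are either *exact*, with $w^k=0$, or *noisy*. In the noisy case the $w^k$ are i.i.d., with mean zero, covariance $\Sigma\succ0$ and $\sigma$-sub-Gaussian coordinates, and $w^k$ is independent of $x^k$ and the past. □

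The observer knows neither $\Sigma$ nor $\sigma$. Its surrogates are
$$[\hat f(x,\theta)]_j=\langle\theta_j,\phi_j(x)\rangle,\qquad j=1,\dots,n,$$
where each $\phi_j$ is a nowhere vanishing $C^2$ map from $\mathbb R^n$ to a separable Hilbert space. If coordinate $j$ belongs to agent $i$, our examples are:

- *affine features* $\phi_j(x)=(x_{-i},1)$, as in [1];
- *full affine features* $\phi_j(x)=(x,1)$;
- *Gaussian features* $\phi_j(x)=e^{-\|u\|^2/2}(u^\alpha/\sqrt{\alpha!})_\alpha$, with $u=x_{-i}/\ell$ and $\alpha$ ranging over multi-indices. These generate the Gaussian kernel with any fixed bandwidth $\ell>0$.

**Definition II.3** (Approximation index). The index $\rho(f)\in[0,\infty]$ is the infimum of all $\rho\geq0$ for which some $\bar\theta$ satisfies
$$\|\hat f(x,\bar\theta)-f(x)\|\le\rho\,\|r(x)\|\qquad\text{for all }x\in\Omega.\tag{1}$$
□

**Definition II.4** (Regularity). The mapping $f$ is *regular* if, at each $z\in\mathcal Z$, it is differentiable and $J_z=I-Df(z)$ is invertible. It has an *error bound* if $m=|\mathcal Z|$ is finite and $\|r(x)\|\ge c_0\operatorname{dist}(x,\mathcal Z)$ on $\Omega$ for some $c_0>0$. □

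### B. Classes of multi-agent problems covered

**Proposition II.5.**

(i) Every regular $f$ has an error bound. With Gaussian features it satisfies $\rho(f)=0$, and $(\phi_j(z))_{z\in\mathcal Z}$ is linearly independent for each $j$.

(ii) If $f$ is locally Lipschitz, then $f+c$ is regular for almost every $c\in\mathbb R^n$.

(iii) Let agent $i$ minimize $\frac12x_i^\top Q_ix_i+x_i^\top(C_ix_{-i}+c_i)$, with $Q_i$ symmetric, over a private nonempty closed convex set $\mathcal X_i$, where $\prod_i\mathcal X_i\subseteq\Omega$. Suppose the stacked partial gradients $Mx+c$ satisfy $M+M^\top\succ0$. Then the best-response mapping has an error bound, and $\rho(f)<1$ with full affine features. □

Part (iii) includes the vehicle charging game of [1] without its shared capacity constraint.

## III. Preliminary results

Define the set of surrogate equilibria by
$$\mathcal M(\theta)=\{x\in\Omega:\ x=\Pi_\Omega(\hat f(x,\theta))\}.\tag{2}$$
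The first lemma says that a poor query from this set always exposes a prediction error at least as large as its residual.

**Lemma III.1.** The set $\mathcal M(\theta)$ is nonempty and compact. Each $x\in\mathcal M(\theta)$ satisfies $\|r(x)\|\le\|f(x)-\hat f(x,\theta)\|$. □

The next two lemmas concern one coordinate, whose index we drop, and arbitrary data $x^t\in\Omega$, $y_t\in\mathbb R$. For $\lambda>0$ put
$$\phi_t=\phi(x^t),\quad A_k=\sum_{t\le k}\phi_t\phi_t^*,\quad R_k=\lambda I+A_k,\quad \theta^k=R_k^{-1}\sum_{t\le k}\phi_ty_t,\quad s_t=\|\phi_t\|^2_{R_{t-1}^{-1}}.$$
The identities below are classical in recursive least squares; see, e.g., [12].

**Lemma III.2.** For any $\bar\theta$, the quantity $V_k=\|\theta^k-\bar\theta\|_{R_k}^2$ satisfies
$$V_t-V_{t-1}=(y_t-\langle\bar\theta,\phi_t\rangle)^2-\frac{(y_t-\langle\theta^{t-1},\phi_t\rangle)^2}{1+s_t}.\tag{3}$$
Moreover, $\sum_{t\le k}\log(1+s_t)=\operatorname{ld}(A_k/\lambda)$, $s_t\to0$, and for $l>k$,
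$$\lambda\|\theta^l-\theta^k\|^2\le\sum_{k<t\le l}(y_t-\langle\theta^{t-1},\phi_t\rangle)^2.\tag{4}$$
□

When $\mathcal Z$ is finite, let $z^t\in\mathcal Z$ be nearest to $x^t$, and set
$$d^t=x^t-z^t,\qquad D_k=\sum_{t\le k}\|d^t\|^2,\qquad \Delta_t=\phi(x^t)-\phi(z^t).$$

**Lemma III.3.** There is a constant $C$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, both independent of the data, such that
$$\operatorname{ld}\Big(\frac2\lambda\sum_{t\le k}\Delta_t\Delta_t^*\Big)\le\varepsilon D_k+C_\varepsilon,\qquad \operatorname{ld}(A_k/\lambda)\le m\log(1+Ck)+\varepsilon D_k+C_\varepsilon .$$
□

Along queries that concentrate near $\mathcal Z$, an infinite-dimensional model therefore behaves like one with $m$ parameters.

## IV. Active learning procedure and main results

### A. Algorithm description

> **Algorithm 1: Greedy active learning**
>
> **Initialization:** Fix any $\lambda>0$ and query any $K_{\rm in}\ge1$ profiles in $\Omega$.
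>
> **Iteration** ($k\ge K_{\rm in}$):
>
> 1. For each $j$, set $\theta_j^k=\arg\min_{\xi}\ \lambda\|\xi\|^2+\sum_{t\le k}([y^t]_j-\langle\xi,\phi_j(x^t)\rangle)^2$.
> 2. Select $x^{k+1}\in\mathcal M(\theta^k)$.
> 3. The agents return $y^{k+1}=f(x^{k+1})+w^{k+1}$.

Selections are measurable functions of the past. With affine features, step 1 is the recursive least-squares filter of [1], that is, their Kalman filter with $\beta=0$. With Gaussian features it is kernel ridge regression. Whenever the surrogate has a fixed point in $\Omega$, the query of [1] is admissible in step 2.

The *reweighted variant* with parameter $\kappa>0$ multiplies the $t$-th squared error by
$$\gamma_t=\kappa\Big/\max_j\|\phi_j(x^t)\|^2_{R_{j,t-1}^{-1}},\qquad R_{j,k}=\lambda I+\sum_{t\le k}\gamma_t\phi_j(x^t)\phi_j(x^t)^*.$$

### B. Asymptotic properties

The first two theorems allow any selection in step 2.

**Theorem IV.1** (Exact answers).

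(i) If $\rho(f)<1$, then $\sum_k\|r(x^k)\|^2<\infty$, the parameters $\theta^k$ converge in norm, and $\operatorname{dist}(x^k,\mathcal Z)\to0$.

(ii) If $f$ has an error bound and $(1+\kappa)\rho(f)^2<1$, the reweighted variant satisfies
$$\min_{t\le k}\|r(x^t)\|^2=O\big((1+\kappa)^{-k/(nm)}\big).$$
For regular $f$ and Gaussian features, every $\kappa>0$ is allowed. □

**Theorem IV.2** (Noisy answers). Algorithm 1 has the following properties almost surely.

(i) With Gaussian features, $\frac1k\sum_{t\le k}\|r(x^t)\|^2\to0$.

(ii) If $f$ has an error bound and $\rho(f)<1$, then $\sum_{t\le k}\|r(x^t)\|^2=O(\log k)$. □

Part (ii) still permits infinitely many distant queries and endless switching between equilibria. The main theorem excludes both.

**Theorem IV.3** (Global convergence and efficiency). Let the answers be noisy and let $f$ be regular, with $\mathcal Z\subset\operatorname{int}\Omega$. Use Gaussian features or, more generally, any features such that $\rho(f)=0$ and each family $(\phi_j(z))_{z\in\mathcal Z}$ is linearly independent. In step 2 of Algorithm 1, select a point nearest to $x^k$. Then:

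(a) Almost surely, $x^k$ converges to a random $x^\star\in\mathcal Z$, and $\theta^k$ converges in norm. The limiting surrogate has the same value and Jacobian as $f$ at $x^\star$.

(b) Conditionally on any event $\{x^\star=z\}$ of positive probability,
$$\sqrt k\,(x^k-z)\ \Rightarrow\ \mathcal N\big(0,\ J_z^{-1}\Sigma J_z^{-\top}\big).$$

(c) Almost surely,
$$\frac1{\log k}\sum_{t\le k}\|f(x^t)-x^t\|^2\ \to\ \operatorname{tr}\Sigma .$$
□

The constant in (c) cannot be improved even by an observer that knows the mapping up to an additive vector.

**Proposition IV.4** (Lower bound). Let the noise be Gaussian. Fix $f$ and any possibly randomized query rule, which may depend on $f$ and $\Sigma$. For almost every $c\in\mathbb R^n$, if the agents use $f+c$, then almost surely
$$\liminf_{k\to\infty}\frac1{\log k}\sum_{t\le k}\|f(x^t)+c-x^t\|^2\ge\operatorname{tr}\Sigma .$$
□

Combining these results with Proposition II.5 gives the following.

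**Corollary IV.5.** Let $f$ be locally Lipschitz with $f(\Omega)\subset\operatorname{int}\Omega$. For almost every sufficiently small $c$, Theorem IV.3 applies to $f+c$ with Gaussian features. Under Gaussian noise, Algorithm 1 then attains the lower bound of Proposition IV.4. □

## V. Technical discussion

### A. Why exploration is unnecessary

By Lemma III.1, an inaccurate surrogate cannot confirm itself at a nonstationary profile. This drives the queries towards $\mathcal Z$. Near a frequently queried equilibrium, noise spreads the queries and supplies information of order $\log k$ about the Jacobian. We show that the total squared fitting error is only $o(\log k)$. The Jacobian is therefore learned, a surrogate equilibrium persists nearby, and the queries stop leaving.

The covariance in (b) is also the natural limit. In the model $f+c$ with Gaussian noise, the data amount to $k$ samples from $\mathcal N(c,\Sigma)$. If $f$ is $C^1$ near $z$, the equilibrium has derivative $J_z^{-1}$ with respect to $c$. Its Cramér–Rao bound is thus $J_z^{-1}\Sigma J_z^{-\top}/k$.

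### B. Limitations

The guarantees are asymptotic and count queries. Transients can be long, since general fixed-point problems require exponentially many queries in the dimension [13]. Step 2 uses no queries, but it may be computationally hard, unlike the convex program in [1].

Theorem IV.3 does not cover equilibria on the boundary of $\Omega$ or continua of equilibria, both common under shared constraints. Theorem IV.2(i) still applies to them. Private constraints may be active, since $\Omega$ can be chosen larger than the agents' action sets.

## VI. Conclusion and outlook

A greedy least-squares observer with one fixed kernel learns an equilibrium of every regular process with interior equilibria. To first order, it does as well as an observer that lacks only an additive constant. Two questions remain open: whether Theorem IV.3 extends to $0<\rho(f)<1$, and what the sharp rates are for continua of generalized Nash equilibria.

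## Appendix: Technical proofs

In almost-sure statements, constants may depend on the sample path. We use five standard facts.

**(F1)** The function $\operatorname{ld}$ is monotone and subadditive. Also, $\operatorname{ld}(A)\le\operatorname{tr}A$ and $\operatorname{ld}(A)\le\operatorname{rank}(A)\log(1+\operatorname{tr}A)$.

**(F2)** Let $\epsilon_t$ be i.i.d. centered scalars with finite variance, each independent of the past. For predictable scalars $b_t$, almost surely $\sum_{t\le k}b_t\epsilon_t=o(\sum_{t\le k}b_t^2)+O(1)$ [12]. For predictable Hilbert-valued $b_t$, the series converges almost surely on $\{\sum_t\|b_t\|^2<\infty\}$.

**(F3)** Hardy's inequality: $\sum_{s\le S}(\frac1s\sum_{u\le s}b_u)^2\le4\sum_{s\le S}b_s^2$.

**(F4)** Let $\psi_t$ be predictable in a separable Hilbert space, let $\epsilon_t$ be conditionally $\sigma$-sub-Gaussian, and put $G_k=\sum_{t\le k}\psi_t\psi_t^*$. With probability at least $1-\delta$, for all $k$,
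$$\Big\|\sum_{t\le k}\psi_t\epsilon_t\Big\|^2_{(I+G_k)^{-1}}\le\sigma^2\big(\operatorname{ld}(G_k)+2\log(1/\delta)\big).$$
This bound is due to Abbasi-Yadkori; see [14, Th. 1].

**(F5)** If $\omega_s$ are i.i.d. and centered, with covariance $\Sigma$ and running means $\bar\omega_s$, then almost surely $\sum_{s\le S}\bar\omega_s\bar\omega_s^\top=(\Sigma+o(1))\log S$.

To verify (F5), reduce to scalars by polarization and sum the identity
$$(s+1)\bar\omega_{s+1}^2-s\bar\omega_s^2=\frac{\omega_{s+1}^2+2s\bar\omega_s\omega_{s+1}-s\bar\omega_s^2}{s+1}.$$
The left side sums to $O(\log\log S)$ by the law of the iterated logarithm. The first term on the right sums to $(\Sigma+o(1))\log S$ by the strong law. The cross term is handled by (F2).

### Proof of Proposition II.5

(i) Near each $z\in\mathcal Z$ we have $\|r(x)\|\ge\|x-z\|/(2\|J_z^{-1}\|)$. Thus the compact set $\mathcal Z$ is discrete, hence finite. Outside these neighborhoods, $\|r\|$ is bounded below by a positive constant. This gives the error bound.

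Fix a coordinate $j$ of agent $i$. Let $U$ and $Y$ be the images of $\Omega$ and $\mathcal Z$ under $x\mapsto u=x_{-i}/\ell$. The surrogates include every polynomial multiplied by $e^{-\|u\|^2/2}$. Put $g(u)=e^{\|u\|^2/2}[f(x)]_j$, and choose a polynomial $P_0$ with the same values and gradients as $g$ on $Y$.

Given $\eta>0$, we have $|g-P_0|\le\eta\operatorname{dist}(\cdot,Y)$ on a neighborhood of $Y$. Take a continuous $\chi:U\to[0,1]$ that vanishes near $Y$ and equals one outside that neighborhood. Let $\pi(u)=\prod_{y\in Y}\|u-y\|^2$. By Weierstrass' theorem, some polynomial $P_1$ is uniformly within $\eta$ of $\chi(g-P_0)/\pi$. Then
$$|g-P_0-\pi P_1|\le(1-\chi)|g-P_0|+\eta\pi\le C\eta\operatorname{dist}(\cdot,Y),$$
with $C$ independent of $\eta$. Since $\operatorname{dist}(u,Y)\le\|r(x)\|/(c_0\ell)$, we get $\rho(f)=0$.

Distinct points of $\mathcal Z$ have distinct $z_{-i}$, because $z_i=f_i(z_{-i})$. Polynomial interpolation then gives linear independence.

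(ii) By Rademacher's theorem, $r$ is differentiable outside a null set. The image of that set is null, since $r$ is locally Lipschitz. By the area formula, the image of $\{\det Dr=0\}$ is also null. If $-c$ lies in neither image, then $f+c$ is regular.

(iii) We use an inequality familiar from projection-contraction methods [15]. Take $z\in\mathcal Z$, $d=x-z$, $r=r(x)$ and $Q=\operatorname{diag}(Q_i)$. Adding the optimality conditions for $f(x)$ and $f(z)=z$ gives $\langle Qr+Md,\,d+r\rangle\le0$. With $P=Q+M$, it follows that $\langle r,Pd\rangle\le-\mu\|d\|^2$ for some $\mu>0$. This proves uniqueness and the error bound.

The full affine surrogate $x-(\mu/\|P\|^2)Pd$ has squared error at most $\|r\|^2-\mu^2\|d\|^2/\|P\|^2$. Since $Q\succ0$, best responses are Lipschitz, so $\|r\|\le C\|d\|$. Hence $\rho(f)<1$. ∎

### Proofs of Lemmas III.1–III.3

*Lemma III.1.* Brouwer's theorem and continuity give the first claim. For $x\in\mathcal M(\theta)$, the vector $v=\hat f(x,\theta)-x$ is normal to $\Omega$ at $x$. Standing Assumption II.1 gives $\langle v,r(x)\rangle\le0$, so $\|r(x)-v\|\ge\|r(x)\|$. ∎

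*Lemma III.2.* The regularized loss $L_t$ of the first $t$ samples satisfies $L_t(\theta)=\min L_t+\|\theta-\theta^t\|_{R_t}^2$. Hence $V_t=L_t(\bar\theta)-\min L_t$. Writing $\iota_t=y_t-\langle\theta^{t-1},\phi_t\rangle$, we have
$$\min L_t-\min L_{t-1}=\min_v\big\{\|v\|^2_{R_{t-1}}+(\iota_t-\langle v,\phi_t\rangle)^2\big\}=\frac{\iota_t^2}{1+s_t}.$$
This proves (3). The determinant identity follows from the rank-one update formula.

Next, $\theta^t-\theta^{t-1}=R_t^{-1}\phi_t\iota_t$ and $R_{t-1}^{-1}-R_t^{-1}=(1+s_t)R_t^{-1}\phi_t\phi_t^*R_t^{-1}$. Telescoping gives $\sum_t\langle v,R_t^{-1}\phi_t\rangle^2\le\|v\|^2/\lambda$ for every $v$. Cauchy–Schwarz yields (4).

Finally, for an integer $q\geq1$, cover the compact set $\phi(\Omega)$ by finitely many sets of diameter at most $\sqrt{\lambda/q}$. For all but finitely many $t$, the vector $\phi_t$ shares a set with $q$ earlier vectors. Averaging over them gives $\langle v,\phi_t\rangle^2\le(2/q)\|v\|^2_{R_{t-1}}$ for all $v$. Thus $s_t\le2/q$ eventually. ∎

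*Lemma III.3.* For $d^t\neq0$,
$$\frac{\Delta_t}{\|d^t\|}=\int_0^1D\phi(z^t+\tau d^t)\frac{d^t}{\|d^t\|}\,d\tau .$$
These vectors lie in a fixed compact set, by continuity of $D\phi$. Choose a finite-rank orthogonal projection $P$ with $\|(I-P)v\|^2\le\lambda\varepsilon/8$ on that set. Split $\Delta_t=P\Delta_t+(I-P)\Delta_t$ and use $(a+b)(a+b)^*\preceq2aa^*+2bb^*$. By (F1), the first quantity in the lemma is at most
$$\operatorname{rank}(P)\log(1+CD_k)+\varepsilon D_k/2\le\varepsilon D_k+C_\varepsilon.$$
The second bound follows from (F1) and
$$A_k\preceq2\sum_{t\le k}\phi(z^t)\phi(z^t)^*+2\sum_{t\le k}\Delta_t\Delta_t^*,\tag{5}$$
whose first sum has rank at most $m$. ∎

### Proofs of Theorems IV.1 and IV.2

For a comparator $\bar\theta$, write
$$r^t=r(x^t),\qquad p^t=f(x^t)-\hat f(x^t,\theta^{t-1}),\qquad e^t=f(x^t)-\hat f(x^t,\bar\theta).$$
When a coordinate is fixed, $p_t,e_t,w_t$ denote the corresponding scalar entries. Lemma III.1 gives $\|r^t\|\le\|p^t\|$ for $t>K_{\rm in}$. If (1) holds, then also $\|e^t\|\le\rho\|p^t\|$.

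*Theorem IV.1.* (i) Choose $\bar\theta$ satisfying (1) with $\rho<1$, and sum (3) over the coordinates. Since $s_t\to0$, the resulting nonnegative quantity eventually decreases by at least $\frac12(1-\rho^2)\|p^t\|^2$ at each step. Thus $\sum_t\|p^t\|^2<\infty$. The claims follow from (4), continuity of $r$ and compactness of $\Omega$.

(ii) Choose $\bar\theta$ with $(1+\kappa)\rho^2<1$. The algebraic identities of Lemma III.2 remain valid after scaling $(\phi_t,y_t)$ by $\sqrt{\gamma_t}$. The largest scaled $s_t$ over the coordinates equals $\kappa$. The decrease at each step $t>K_{\rm in}$ is therefore at least $((1+\kappa)^{-1}-\rho^2)\gamma_t\|p^t\|^2$.

It follows that $\sum_t\gamma_t\|r^t\|^2$ and $\sum_t\gamma_t\|d^t\|^2$ are finite. The determinant identity, (F1) and the weighted form of (5) give
$$k\log(1+\kappa)\le nm\log\Big(1+C\sum_{t\le k}\gamma_t\Big)+O(1).$$
Combine this with $\min_{t\le k}\|r^t\|^2\le C/\sum_{t\le k}\gamma_t$. ∎

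*Theorem IV.2.* With $g_t=s_t/(1+s_t)\le\log(1+s_t)$, identity (3) reads
$$V_t-V_{t-1}=e_t^2-(1-g_t)p_t^2+2w_t\big(e_t-(1-g_t)p_t\big)+g_tw_t^2 .$$
Let $\Gamma_k$ be the sum of $\operatorname{ld}(A_k/\lambda)$ over the coordinates. Apply (F2) to the cross term and to $g_t(w_t^2-\mathbb Ew_t^2)$, and use $g_t\to0$. For each $\varepsilon>0$ we obtain
$$(1-\varepsilon)\sum_{t\le k}\|p^t\|^2\le(1+\varepsilon)\sum_{t\le k}\|e^t\|^2+O(1+\Gamma_k).\tag{6}$$

(i) We have $\Gamma_k=o(k)$ because $s_t\to0$. By Weierstrass' theorem, a sequence of comparators makes $\sup_t\|e^t\|$ arbitrarily small. Now apply (6).

(ii) Choose $\rho<1$ in (1) and $\varepsilon$ small. Then (6) gives $c_0^2D_k\le\sum_{t\le k}\|r^t\|^2\le C(1+\Gamma_k)$. Apply Lemma III.3 with a tolerance small enough to absorb its $D_k$ term into the left side. This gives $D_k=O(\log k)$, then $\Gamma_k=O(\log k)$, and the claim follows. ∎

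### Proof of Theorem IV.3

By Theorem IV.2(ii), both $D_k$ and $\sum_{t\le k}\|r^t\|^2$ are $O(\log k)$. Write $u_k=\hat f(\cdot,\theta^k)-f$.

**Step 1: the fitting error is sublogarithmic.** We claim that almost surely
$$\|\theta^k\|^2+\sum_{t\le k}\|u_k(x^t)\|^2=o(\log k).\tag{7}$$

Fix a coordinate and let $W_k=\sum_{t\le k}\phi_tw_t$. For $\nu\in\mathbb N_0^{\mathcal Z}$ define
$$\Lambda_\nu=\lambda I+\sum_{z\in\mathcal Z}2^{\nu_z}\phi(z)\phi(z)^*.$$
Apply (F4) to $\psi_t=\Lambda_\nu^{-1/2}\phi_t$ with failure probability $\delta\prod_z(\nu_z+2)^{-2}$. Take a union bound over $\nu$ and let $\delta\downarrow0$. Almost surely there is a finite $C$ such that, for all $k$ and $\nu$,
$$\|W_k\|^2_{(\Lambda_\nu+A_k)^{-1}}\le\sigma^2\operatorname{ld}(\Lambda_\nu^{-1/2}A_k\Lambda_\nu^{-1/2})+4\sigma^2\sum_z\log(\nu_z+2)+C.\tag{8}$$

Let $k_z=|\{t\le k:z^t=z\}|$, and choose the least $\nu_z\ge0$ with $2^{\nu_z}\ge k_z/\log^2k$. Then $2^{\nu_z}\le1+2k_z/\log^2k$. Since
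$$\sum_zk_z\phi(z)\phi(z)^*\preceq2A_k+O(D_k)I,$$
we get $\Lambda_\nu+A_k\preceq O(1)R_k$.

We also have $k_z\|\phi(z)\|^2_{\Lambda_\nu^{-1}}\le k_z2^{-\nu_z}\le\log^2k$. Moreover, the Gram matrix of the vectors $\Lambda_\nu^{-1/2}\Delta_t$ is dominated by that of $\lambda^{-1/2}\Delta_t$. By (5), (F1) and Lemma III.3, the log-determinant in (8) is at most
$$m\log(1+2\log^2k)+\operatorname{ld}\Big(\frac2\lambda\sum_{t\le k}\Delta_t\Delta_t^*\Big)=o(\log k).$$
As $\nu_z=O(\log k)$, we conclude that $\|W_k\|^2_{R_k^{-1}}=o(\log k)$.

For any comparator, $R_k(\theta^k-\bar\theta)=-\lambda\bar\theta+\sum_{t\le k}\phi_te_t+W_k$. Cauchy–Schwarz gives
$$V_k\le2\lambda\|\bar\theta\|^2+2\sum_{t\le k}e_t^2+o(\log k).$$
Sum over the coordinates and use (1) and the triangle inequality:
$$\lambda\|\theta^k\|^2+\sum_{t\le k}\|u_k(x^t)\|^2\le6\lambda\|\bar\theta\|^2+6\rho^2\sum_{t\le k}\|r^t\|^2+o(\log k).$$
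Since $\rho>0$ is arbitrary, (7) follows.

**Step 2: local equations.** Call $t$ a *visit* to $z\in\mathcal Z$ if $\|x^t-z\|\le1/\log(t+1)$. Large times visit at most one point of $\mathcal Z$. At most $D_k\log^2(k+1)=O(\log^3k)$ times $t\le k$ visit none.

Fix $z$ and write $J=J_z$. Let $\tau_1<\tau_2<\cdots$ be its visits, and let $T_k$ count those up to time $k$. Define
$$\xi_s=x^{\tau_s}-z,\qquad\omega_s=w^{\tau_s},\qquad\zeta_s=f(z+\xi_s)-z-Df(z)\xi_s ,$$
and let bars denote averages over the first $s$ visits. Visits are predictable, so the $\omega_s$ are i.i.d. and (F5) applies to them. If there are finitely many visits, extend the sequence $\omega_s$ by independent copies.

We have
$$\sum_{s\le T_k}\|\xi_s\|^2=O(\log k),\qquad\sum_{s\le T_k}\|\zeta_s\|^2=o(\log k),\qquad\sum_s\|\xi_s\|^4<\infty.\tag{9}$$
The second bound uses differentiability at $z$. For the third, put $K_l=2^{2^l}$ and note that the visits in $(K_l,K_{l+1}]$ contribute $O(2^l/4^l)$.

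Let $a_k=u_k(z)$ and $B_k=Du_k(z)$. Taylor's formula gives
$$\hat f(z+\xi,\theta^k)=z+a_k+(Df(z)+B_k)\xi+O(\|\theta^k\|\|\xi\|^2).\tag{10}$$
Define the centered design matrix
$$S_s=I+\sum_{v\le s}(\xi_v-\bar\xi_s)(\xi_v-\bar\xi_s)^\top,\qquad S_0=I.$$
From (7), (9), (10) and $\|B_k\|=O(1+\|\theta^k\|)$, we obtain
$$\sum_{s\le T_k}\|a_k+B_k\xi_s\|^2=o(\log k),\qquad\operatorname{tr}(B_kS_{T_k}B_k^\top)=o(\log k).\tag{11}$$
The second estimate uses the fact that centering reduces a sum of squares.

The normal equation for coordinate $j$ is $\lambda\theta_j^k=\sum_{t\le k}\phi_t\,[w^t-u_k(x^t)]_j$. By linear independence, choose $v$ such that $\langle v,\phi_j(\cdot)\rangle$ equals one at $z$ and zero on the rest of $\mathcal Z$. The predictable scalars
$$q_t=\langle v,\phi_t\rangle-\mathbf 1\{t\text{ visits }z\}$$
are bounded, and are $O(\|d^t\|)$ at large times that visit some point of $\mathcal Z$. Hence $\sum_{t\le k}q_t^2=O(\log^3k)$.

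Pair the normal equation with $v$. By (F2), (7) and Cauchy–Schwarz,
$$\sum_{s\le T_k}\big(u_k(z+\xi_s)-\omega_s\big)=O(\log^3k).$$
With $s=T_k\ge1$, (10) turns this into $a_k+B_k\bar\xi_s=\bar\omega_s+\bar\zeta_s+O(\log^3k/s)$.

Now let $k+1=\tau_{s+1}$ be large. The query $x^{k+1}$ is interior, so it is an exact fixed point of $\hat f(\cdot,\theta^k)$. Substituting in (10) and eliminating $a_k$ gives
$$J\xi_{s+1}-\bar\omega_s=B_k\delta_s+\bar\zeta_s+O(\|\theta^k\|\|\xi_{s+1}\|^2)+O(\log^3k/s),\tag{12}$$
where $\delta_s=\xi_{s+1}-\bar\xi_s$.

**Step 3: the queries settle at one equilibrium.** By (9), there is $C_1$ with $S_{T_k}\preceq C_1\log k\,I$ for all $z$ and $k\ge2$. Set
$$c_1=\tfrac18\min_z\lambda_{\min}(J_z^{-1}\Sigma J_z^{-\top}),\qquad L=\max\{nm,\ n\log(2C_1/c_1)\}.$$
For $K=K_l$, call $z$ *good at $K$* if
$$T_K\ge K^{7/8}\qquad\text{and}\qquad\log\det S_{T_K}-\log\det S_{T_{\sqrt K}}\le L .$$

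For infinitely many $l$, some $z$ is good at $K_l$. Indeed, each $\log\det S_{T_{K_l}}$ is nondecreasing in $l$, and their sum over $z$ is at most $nm\,l\log2+O(1)$. Since $\log 2<1$, the increment of this sum is at most $nm$ infinitely often. For every large $K$, some $z$ also has $T_K\ge(K-O(\log^3K))/m\ge K^{7/8}$.

*Claim. If $l$ is large and $z$ is good at $K=K_l$, then every time in $[K,K^2]$ visits $z$, and $z$ is good at $K^2=K_{l+1}$.*

We first bound the design from below. Let $\mathcal I$ be the set of integers in $[K^{1/2},K^{3/4})$. For $s\in\mathcal I$, the time $k=\tau_{s+1}-1$ lies in $[K^{1/2},K]$. We have
$$S_{s+1}=S_s+\tfrac s{s+1}\delta_s\delta_s^\top,\qquad \delta_s^\top S_s^{-1}\delta_s\le\operatorname{diam}(\Omega)^2.$$
Consequently $\delta_s^\top S_s^{-1}\delta_s\le C(\log\det S_{s+1}-\log\det S_s)$. As $T_{\sqrt K}\le\sqrt K$, goodness and (11) give
$$\sum_{s\in\mathcal I}\|B_k\delta_s\|^2\le\sum_{s\in\mathcal I}\operatorname{tr}(B_kS_sB_k^\top)\,\delta_s^\top S_s^{-1}\delta_s=o(\log K).$$
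The squares of the other terms on the right of (12) also sum to $o(\log K)$, by (F3), (7) and (9). Together with (F5), this yields
$$\sum_{s\in\mathcal I}\|J\xi_{s+1}-\bar\omega_s\|^2=o(\log K),\qquad\sum_{s\in\mathcal I}\bar\omega_s\bar\omega_s^\top=(\tfrac14\Sigma+o(1))\log K.$$

Put $T=K^{7/8}$. By (9), $|\mathcal I|\,\|\bar\xi_T\|^2=O(K^{-1/8}\log K)$, so centering has a negligible effect on this window. For large $K$,
$$S_T\succeq\sum_{s\in\mathcal I}(\xi_{s+1}-\bar\xi_T)(\xi_{s+1}-\bar\xi_T)^\top\succeq c_1\log K\,I.\tag{13}$$
By (11), (13) and monotonicity of $S_s$, we have $B_k=o(1)$ uniformly over $k\in[\tau_T,K^2]$. Then (9) and (11) give $T\|a_k\|^2=O(\log K)$. On this whole range, therefore,
$$\|B_k\|=o(1),\qquad\|a_k\|\le K^{-2/5}.\tag{14}$$

Let $\mathcal B$ be the closed ball of radius $6/\log K$ about $z$. For large $K$ it lies in $\operatorname{int}\Omega$. On $\mathcal B$, the map
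$$x\mapsto x+J^{-1}(\hat f(x,\theta^k)-x)$$
has Jacobian $J^{-1}B_k+O(\|\theta^k\|/\log K)=o(1)$, and it moves $z$ by $J^{-1}a_k$. It is thus a $\frac12$-contraction of $\mathcal B$ into itself. Hence $\mathcal M(\theta^k)\cap\mathcal B$ consists of one point $x'$, and
$$\|x'-z\|\le2\|J^{-1}\|K^{-2/5}.\tag{15}$$

Suppose $k\in[\tau_T,K^2]$ visits $z$. Since $k\ge K^{7/8}$, we have $\|x^k-z\|\le2/\log K$. The nearest-point rule gives $\|x^{k+1}-x^k\|\le\|x'-x^k\|\le3/\log K$. So $x^{k+1}\in\mathcal B$, which forces $x^{k+1}=x'$. By (15), time $k+1$ visits $z$.

Induction from $\tau_T\le K$ shows that all times in $[K,K^2]$ visit $z$. In particular $T_{K^2}\ge K^2-K\ge K^{7/4}$. By (13),
$$\log\det S_{T_{K^2}}-\log\det S_{T_K}\le n\log(2C_1/c_1)\le L.$$
This proves the claim.

Iterating the claim, all large times visit a single $z=:x^\star$. From (14) and (15),
$$B_k\to0,\qquad\|a_k\|+\|x^k-x^\star\|=O(k^{-1/5}).\tag{16}$$

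**Step 4: proof of (b) and (c).** Redefine $d^t=x^t-x^\star$, which changes finitely many terms. Let $\bar d_k=\frac1k\sum_{t\le k}\|d^t\|$ and $\bar w^k=\frac1k\sum_{t\le k}w^t$.

Eventually $k-T_k$ is constant, so $\bar\omega_{T_k}-\bar w^k=O(1/k)$. Also $B_k\to0$, $\zeta_s=o(\|\xi_s\|)$ and $\|\theta^k\|\|d^{k+1}\|\to0$. Thus (12) gives a sequence $\eta_k\to0$ such that, for large $k$,
$$\|Jd^{k+1}-\bar w^k\|\le\eta_k(\|d^{k+1}\|+\bar d_k)+k^{-3/4}.\tag{17}$$
By (F3), $\sum_{t\le k}\|Jd^{t+1}-\bar w^t\|^2=o(\log k)$. Since $r^t=-Jd^t+o(\|d^t\|)$, (F5) proves (c).

For (b), put $b_k=\|\bar w^k\|+k^{-1/2}$. By (17), eventually $\|d^{k+1}\|\le Cb_k+\bar d_k/4$, and so
$$(k+1)\bar d_{k+1}\le\Big(1+\frac1{4k}\Big)k\bar d_k+Cb_k .$$
Iterating gives $k\bar d_k\le C'\sum_{t\le k}(k/t)^{1/4}b_t$, with $C'$ almost surely finite. The last sum has expectation $O(\sqrt k)$. Hence $\sqrt k\,\bar d_k$ and $\sqrt k\,\|d^{k+1}\|$ are bounded in probability.

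By (17), $\sqrt k\,(J_{x^\star}d^{k+1}-\bar w^k)\to0$ in probability. Rényi's mixing central limit theorem [16] states that $\sqrt k\,\bar w^k\Rightarrow\mathcal N(0,\Sigma)$ conditionally on any fixed event of positive probability. This proves (b).

**Step 5: convergence of the parameters.** Fix a coordinate $j$ and work on $\{x^\star=z\}$. Let $P$ be the orthogonal projection onto the orthogonal complement of $\phi(z),\partial_1\phi(z),\dots,\partial_n\phi(z)$. By (16), the inner products of $\theta^k$ with these vectors converge. Hence $(I-P)\theta^k$ converges.

The vectors $\psi_t=P\phi_t$ satisfy $\|\psi_t\|=O(\|d^t\|^2)$. Moreover, (16) and $D_k=O(\log k)$ imply $\sum_t\|d^t\|^3<\infty$. Projecting the normal equation gives
$$\Big(\lambda I+\sum_{t\le k}\psi_t\psi_t^*\Big)P\theta^k=\sum_{t\le k}\psi_tw_t-[a_k]_j\sum_{t\le k}\psi_t+\sum_{t\le k}\psi_th_{t,k},$$
where $h_{t,k}=[f(x^t)-z]_j-\langle\phi_t-\phi(z),(I-P)\theta^k\rangle$.

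The operator on the left converges in norm and is bounded below by $\lambda I$. On the right, the first sum converges by (F2), and the second term is $O(k^{-1/5}\log k)$. Each $h_{t,k}$ converges as $k\to\infty$, with $|h_{t,k}|\le C\|d^t\|$, so the third sum converges by domination. Thus $\theta^k$ converges. Together with (16), this proves (a). ∎

### Proof of Proposition IV.4

We adapt Dawid's likelihood-ratio argument [17]. The data are equivalent to $v_t=y^t-f(x^t)=c+w^t$. The residual equals $c-\hat c_t$, where $\hat c_t=x^t-f(x^t)$ is predictable.

Draw $c\sim\mathcal N(0,I)$ and rotate coordinates so that $\Sigma$ is diagonal. Fix one coordinate, with noise variance $\varsigma^2$. Condition on the rule's random seed and on all other coordinates of $c$ and of the noise. The problem is now scalar.

Consider three densities evaluated at $(v_1,\dots,v_k)$:

- $\mathsf p_k$, the density given $c$;
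- $\mathsf m_k$, the marginal density;
- $\mathsf q_k$, the product of the $\mathcal N(\hat c_t,\varsigma^2)$ densities.

Under the marginal law, $\mathsf q_k/\mathsf m_k$ is a nonnegative martingale, so it is almost surely bounded. The ratio $\mathsf p_k/\mathsf m_k$ equals the posterior density at $c$ divided by the prior density. The Gaussian posterior formula and the law of the iterated logarithm give
$$\log(\mathsf p_k/\mathsf m_k)=\tfrac12\log k+O(\log\log k).$$
On the other hand, (F2) gives
$$\log(\mathsf p_k/\mathsf q_k)=\frac{1+o(1)}{2\varsigma^2}\sum_{t\le k}(c-\hat c_t)^2+O(1).$$
It follows that $\liminf_k\sum_{t\le k}(c-\hat c_t)^2/\log k\ge\varsigma^2$. Sum over the coordinates and apply Fubini's theorem. ∎

## References

[1] F. Fabiani and A. Bemporad, "An active learning method for solving competitive multi-agent decision-making and control problems," arXiv:2212.12561.

[2] B. Franci, F. Fabiani, and A. Bemporad, "Actively learning equilibria in Nash games with misleading information," arXiv:2503.13167.

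[3] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, 1951.

[4] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[5] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, vol. 7, 1979.

[6] T. L. Lai and H. Robbins, "Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes," *Z. Wahrsch. Verw. Gebiete*, vol. 56, 1981.

[7] C. Z. Wei, "Multivariate adaptive stochastic approximation," *Ann. Statist.*, vol. 15, 1987.

[8] T. W. Anderson and J. B. Taylor, "Some experimental results on the statistical properties of least squares estimates in control problems," *Econometrica*, vol. 44, 1976.

[9] T. L. Lai and H. Robbins, "Iterated least squares in multiperiod control," *Adv. Appl. Math.*, vol. 3, 1982.

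[10] D. P. Foster and S. Hart, "Smooth calibration, leaky forecasts, finite recall, and Nash dynamics," *Games Econ. Behav.*, vol. 109, 2018.

[11] S. M. Kakade and D. P. Foster, "Deterministic calibration and Nash equilibrium," in *Proc. COLT*, 2004.

[12] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[13] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, 1989.

[14] J. Whitehouse, Z. S. Wu, and A. Ramdas, "On the sublinear regret of GP-UCB," arXiv:2307.07539.

[15] M. V. Solodov and P. Tseng, "Modified projection-type methods for monotone variational inequalities," *SIAM J. Control Optim.*, vol. 34, 1996.

[16] A. Rényi, "On mixing sequences of sets," *Acta Math. Acad. Sci. Hungar.*, vol. 9, 1958.

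[17] A. P. Dawid, "Statistical theory: The prequential approach," *J. Roy. Statist. Soc. A*, vol. 147, 1984.
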